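\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}

\title{A Short Proof of the Resampling Threshold\\ for High-Dimensional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an $n\times p$ matrix with independent entries, where $p\asymp n$, and redraw $k$ entries at random positions. A theorem of Wang states that the principal component becomes asymptotically orthogonal to its original direction if $k\gg n^{5/3}$, and moves by $o(n^{-1/2})$ in every coordinate, simultaneously for all $k\le n^{5/3-\epsilon_0}$. We give short proofs of both statements. Sensitivity follows by testing the top singular value against one linear form in the redrawn entries. Stability follows from elementary perturbation theory for the resolvent at one real point beyond the spectrum. The proofs need only bounded moments, cover all aspect ratios bounded away from $0$ and $\infty$, and give a polynomial rate in the stable regime.
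\end{abstract}

\tableofcontents

\section{Introduction}

One way to judge the reliability of a statistical procedure is to redraw part of the data and see whether the answer survives. When a vanishing fraction of fresh data already destroys the answer, the procedure is called noise sensitive, following Benjamini, Kalai and Schramm \cite{BKS}. Chatterjee \cite{Cha14} connected this behavior with unusually small fluctuations, and the top eigenvector of a Gaussian matrix was one of his examples.

For Wigner matrices, Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} showed that the top eigenvector is lost once about $n^{5/3}$ entries have been redrawn. Bordenave and Lee \cite{BL} extended this to sparse matrices, and Wang \cite{Wang} adapted the method to principal component analysis (PCA). Recently Zhu and Kunisky \cite{ZK} found another approach to the sensitivity half. It covers every eigenvector of a generalized Wigner matrix whose entries are sub-Gaussian and have densities.

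This paper gives a simpler proof of the two main theorems of \cite{Wang}. The earlier sensitivity proofs for resampling need to know how an eigenvector reacts when one entry changes, and the earlier stability proofs follow the top eigenvalue through a window of complex spectral parameters. We need neither step. The random matrix results that we quote are standard, and each concerns a single matrix with no resampling.

\subsection{Model and main results}

Let $X=p^{-1/2}(x_{i\alpha})$ be an $n\times p$ matrix with independent real entries, not necessarily identically distributed. We assume that, for constants $C$ and $C_q$ independent of $n$,
\begin{equation}\label{eq:model}
C^{-1}\le p/n\le C,\qquad \E x_{i\alpha}=0,\qquad \E x_{i\alpha}^2=1,\qquad \E|x_{i\alpha}|^q\le C_q\quad\text{for all }q\ge1.
\end{equation}
This includes the setting of \cite{Wang}, where $\P(|x_{i\alpha}|>s)\le\theta^{-1}\exp(-s^\theta)$ for $s>1$, and either $p/n\to\xi\in(0,1)$ or $p=n$.

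Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $X^\top X$, and $\sigma=\sqrt{\lambda_1}=\|X\|$. Let $u,v$ be unit vectors with
\[
Xv=\sigma u,\qquad X^\top u=\sigma v,
\]
chosen as measurable functions of $X$. Thus $v$ is the principal component. The choice will not matter, since $\lambda_1$ is simple with probability $1-o(1)$.

Let $X'$ be an independent copy of $X$. For a set of positions $S\subset[n]\times[p]$, the matrix $X^S$ agrees with $X'$ on $S$ and with $X$ elsewhere. Let $S_k$ be a uniform $k$-element set of positions, independent of $(X,X')$, and put $X^{[k]}=X^{S_k}$. A superscript $[k]$ marks quantities computed from $X^{[k]}$. The sets $S_k$ for different $k$ may be coupled in any way.

\begin{theorem}[Sensitivity]\label{thm:sens}
Assume \eqref{eq:model}. If $k/n^{5/3}\to\infty$, then
\[
\E|\ip{v}{v^{[k]}}|\to0\qquad\text{and}\qquad\E|\ip{u}{u^{[k]}}|\to0.
\]
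\end{theorem}

\begin{theorem}[Stability]\label{thm:stab}
Assume \eqref{eq:model}. For every $\epsilon_0>0$,
\begin{equation}\label{eq:stab}
\max_{1\le k\le n^{5/3-\epsilon_0}}\ \min_{s=\pm1}\sqrt n\,\|v-sv^{[k]}\|_\infty\to0\quad\text{in probability},
\end{equation}
and $\E\max_k\min_s\|v-sv^{[k]}\|_2\to0$ over the same range of $k$. If $\epsilon_0<1$ and $\eps>0$, the left side of \eqref{eq:stab} is at most $n^{-\epsilon_0/2+\eps}$ with probability $1-o(1)$. All of this also holds for $u$ and $u^{[k]}$.
\end{theorem}

The matrix $\sqrt{p/n}\,X^\top$ satisfies \eqref{eq:model} with $n$ and $p$ interchanged, and its principal component is $u$. So it is enough to prove the assertions about $v$.

\subsection{High-Level Proof Scheme}

For Theorem \ref{thm:sens} we keep Chatterjee's principle that small fluctuations force chaos, but implement it without a variance formula. The singular vectors of the resampled matrix are independent of the discarded entries. If they were still correlated with $u$ and $v$, they would predict a direction in which those entries move $\sigma$ by much more than $n^{-2/3}$. This would contradict the Tracy--Widom scaling. Detecting fluctuations through the response to a small bias is a known idea; see \cite{WA,Cha19}. To carry it out for general entries we combine an exchangeable pair in the sense of Stein \cite{Stein}, the variational inequality already used in \cite{BLZ,Wang}, and the argument behind the expander mixing lemma \cite{AC}.

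For Theorem \ref{thm:stab} we compare resolvents, as in \cite{BLZ,Wang}, but at a single deterministic real point above the spectrum. There $v$ is exactly the top eigenvector of the resolvent, and resampling moves the resolvent by much less than its spectral gap. An argument of Davis--Kahan type \cite{DK} then applies directly. Enlarging a gap in this way is the shift-and-invert device of numerical linear algebra \cite{ER}. The movement of the resolvent is bounded by a standard moment version of the Efron--Stein inequality; compare \cite{BBLM}.

Sections \ref{sec:sens} and \ref{sec:stab} explain the two arguments informally. The complete proofs are in Appendices \ref{app:sens} and \ref{app:stab}.

\section{Sensitivity under Excessive Resampling}\label{sec:sens}

The threshold is easiest to see for Gaussian data. Let $S$ contain each position independently with probability $t$, and let $\hu,\hv$ be the top singular vectors of $X^S$. Define
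\begin{equation}\label{eq:F}
\lambda_+=\big(1+\sqrt{n/p}\big)^2,\qquad \zeta=p^{2/3}\big(\sigma-\sqrt{\lambda_+}\big),\qquad F(X)=\arctan\zeta .
\end{equation}
The variables $\zeta$ are tight, and the gradient of $\sigma$ is $uv^\top$. Gaussian integration by parts gives
\[
\E\Big[F(X)\sum_{(i,\alpha)\in S}\hu(i)\hv(\alpha)x_{i\alpha}\Big]
=p^{1/6}\,\E\Big[\frac1{1+\zeta^2}\sum_{(i,\alpha)\in S}u(i)\hu(i)\,v(\alpha)\hv(\alpha)\Big].
\]
The left side is $O(\sqrt t)$, because $F$ is bounded and the linear form has variance $t$. The sum on the right should be close to $t\ip u\hu\ip v\hv$. This suggests
\begin{equation}\label{eq:key}
\E\,\frac{\ip u\hu\ip v\hv}{1+\zeta^2}\le\frac{2}{\sqrt{p^{1/3}t}}+o(1),
\end{equation}
which is small when the number of redrawn entries, about $tnp$, is much larger than $n^{5/3}$.

Only one direction of the integration by parts formula was used. Because $\sigma$ is convex in $X$, that direction has a substitute for arbitrary entries, including discrete ones (Lemma \ref{lem:ibp}). Finally, for small $t$ the singular vector equations force the two overlaps in \eqref{eq:key} to be nearly equal, so the numerator is nearly a square.

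\section{Stability under Moderate Resampling}\label{sec:stab}

\subsection{The Resolvent at a Real Point}

Perturbation theory cannot be applied directly to $X^\top X$. Its gap is of order $n^{-2/3}$, and redrawing even one entry can change it by order $n^{-1/2}$ in norm. Consider instead
\[
R=(z-X^\top X)^{-1},\qquad z=\lambda_++n^{-2/3+\delta},
\]
with $\delta>0$ small. The top eigenvector is still $v$, but the gap is now at least of order $n^{2/3-3\delta}$.

\subsection{Stability of the Resolvent}

Up to small powers of $n$, redrawing a typical entry of $X$ changes an entry of $R$ by $n^{-7/6}$. These changes add in squares, so after $k\le n^{5/3-\epsilon_0}$ steps each entry has moved by at most $n^{-1/3-\epsilon_0/2}$ (Lemma \ref{lem:res}). Multiplying by the dimension bounds $\|R-R^{[k]}\|$ by $n^{2/3-\epsilon_0/2}$, which is far below the gap. This gives stability in $\ell_2$, and one use of the eigenvector equation gives stability in $\ell_\infty$ (Lemma \ref{lem:pert}).

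\section{Discussions}

\subsection{Comparison with Earlier Proofs}

\paragraph{Sensitivity.}
The proofs in \cite{BLZ,Wang} combine a variance formula, a sharp variance bound for the top eigenvalue, and an $\ell_\infty$ estimate for the effect of one entry on the eigenvector. The last of these rests on a tail bound for the gap, on rigidity, and on delocalization throughout the spectrum. The proof in \cite{ZK} uses a variance identity together with spacing and delocalization estimates along resampling paths. Our proof of Theorem \ref{thm:sens} uses only tightness of $\zeta$, the bound $\|u\|_\infty\|v\|_\infty\le n^{-5/6}$ with probability $1-o(1)$, and the order of magnitude of the norm of a matrix with independent entries.

\paragraph{Stability.}
The proof in \cite{Wang} uses resolvent expansions with third-order remainders, forward and backward martingales, a net of spectral parameters, a stability lemma for $\lambda_1$, and an approximation of $vv^\top$ by the imaginary part of the resolvent. Here one exact resolvent identity and Lemmas \ref{lem:ES} and \ref{lem:pert} take their place. Moreover, we need a gap for $X$ alone. Every estimate involving $X^{[k]}$ holds with overwhelming probability, so the maximum over $k$ costs only a union bound.

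\subsection{Scope of the Method}

Neither proof looks at the lower edge of the spectrum, which is why nearly square matrices need no special assumption. On the other hand, the sensitivity proof depends on convexity and so, unlike \cite{ZK}, treats only the top singular vectors. Like \cite{Wang}, we do not describe the critical window $k\asymp n^{5/3}$.

\appendix

\section{Notations and Organization}

Constants $C$ may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{L^q}$ for the moment norm. The letter $e$ always denotes a position $(i,\alpha)$.

An event holds \emph{with overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $Y\prec a$ if, for every $\eps>0$, $|Y|\le n^\eps a$ with overwhelming probability, uniformly in all indices. This relation is preserved by products, and by sums and maxima of polynomially many terms. Let $a\ge n^{-C}$ be deterministic. If $\|Y\|_{L^q}=O(n^\eps a)$ for all $q$ and $\eps$, then $Y\prec a$ by Markov's inequality. The converse holds when $|Y|\le n^C$ surely.

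\paragraph{Organization.}
Appendix \ref{app:prelim} contains two general facts about resampling and all the results we quote. Appendices \ref{app:sens} and \ref{app:stab} prove Theorems \ref{thm:sens} and \ref{thm:stab}, independently of each other.

\section{Preliminaries}\label{app:prelim}

\subsection{Two facts about resampling}

Both facts are standard. A monotonicity statement similar to the first appears in \cite{BLZ}.

\begin{lemma}\label{lem:mono}
The sequence $a_k=\E\ip v{v^{[k]}}^2$ is nonincreasing in $k$.
\end{lemma}

\begin{proof}
For fixed $S$, the matrices $X$ and $X^S$ are conditionally i.i.d.\ given the entries outside $S$. Hence
\[
\E\ip{v(X)}{v(X^S)}^2=\sum_{\alpha,\beta}\E\Big[\big(\E[v(\alpha)v(\beta)\mid X_e,\ e\notin S]\big)^2\Big].
\]
By Jensen's inequality this does not increase when $S$ grows. Now average over a uniform nested pair $S_k\subset S_{k+1}$.
\end{proof}

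Burkholder's inequality \cite{Bur}, followed by Minkowski's, shows that martingale differences $D_j$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_jD_j\Big\|_{L^q}^2\le C(q)\sum_j\|D_j\|_{L^q}^2,\qquad q\ge2 .
\end{equation}

\begin{lemma}\label{lem:ES}
For every bounded measurable $f$, deterministic $S$ and $q\ge2$,
\[
\|f(X)-f(X^S)\|_{L^q}^2\le4C(q)\sum_{e\in S}\|f(X)-f(X^{\{e\}})\|_{L^q}^2 .
\]
\end{lemma}

\begin{proof}
Write $S=\{e_1,\dots,e_k\}$. Let $\mathcal F_j$ be generated by the entries of $X$ outside $S$ together with $X_{e_1},\dots,X_{e_j}$. The martingale $\E[f(X)\mid\mathcal F_j]$ has differences $\E[f(X)-f(X^{\{e_j\}})\mid\mathcal F_j]$. So \eqref{eq:burk} and Jensen's inequality bound $\|f(X)-\E[f(X)\mid\mathcal F_0]\|_{L^q}^2$ by $C(q)$ times the sum in the statement. The variable $f(X^S)-\E[f(X)\mid\mathcal F_0]$ has the same law, and the triangle inequality finishes the proof.
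\end{proof}

\subsection{Tools from random matrix theory}

We quote three published results. In the first two, $X$ satisfies \eqref{eq:model} and $\lambda_+$ is as in \eqref{eq:F}.

\begin{lemma}[Local law and its consequences \cite{BEKYY}]\label{lem:local}
We have $\lambda_1-\lambda_+\prec n^{-2/3}$ and $\|u\|_\infty+\|v\|_\infty\prec n^{-1/2}$. For fixed $\delta>0$ and deterministic real $z\in[\lambda_++n^{-2/3+\delta},\lambda_++1]$,
\[
\big((z-X^\top X)^{-1}\big)_{\alpha\beta}\prec\one_{\alpha=\beta}+n^{-1/3}.
\]
\end{lemma}

After rescaling, these are Theorems 2.10, 2.8 and 2.5 of \cite{BEKYY}, with Remarks 2.7 and 2.11 there. Theorem 2.5 approximates the resolvent entrywise by a bounded multiple of the identity, with error $\prec n^{-1/2}(z-\lambda_+)^{-1/4}\le n^{-1/3}$.

\begin{lemma}[Edge universality \cite{RRV,BKYY}]\label{lem:edge}
There are deterministic $c_n\asymp1$ such that $c_nn^{2/3}(\lambda_1-\lambda_+,\lambda_2-\lambda_+)$ converges in law to a pair of almost surely distinct real random variables. In particular, $\zeta$ is tight, and for every $\delta>0$,
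\begin{equation}\label{eq:gap}
\P\big(\lambda_1-\lambda_2\ge n^{-2/3-\delta}\ \text{ and }\ \lambda_2\ge\lambda_+-n^{-2/3+\delta}\big)\to1 .
\end{equation}
\end{lemma}

The Gaussian case is \cite[Theorem 1.4]{RRV}. Up to sign, the limit consists of the two lowest eigenvalues of the stochastic Airy operator, whose spectrum is simple. By \cite[Theorem 8.3]{BKYY}, the limit is the same for all entries satisfying \eqref{eq:model}.

\begin{lemma}[Lata\l a \cite{Lat}]\label{lem:norm}
If a matrix $W$ has independent centered entries, then
\[
\E\|W\|\le C\Big[\max_i\Big(\sum_\alpha\E W_{i\alpha}^2\Big)^{1/2}+\max_\alpha\Big(\sum_i\E W_{i\alpha}^2\Big)^{1/2}+\Big(\sum_e\E W_e^4\Big)^{1/4}\Big].
\]
In particular, $\E\|W\|\le C\sqrt n\,\max_e\|W_e\|_{L^4}$ when $W$ is $n\times p$ with $p\asymp n$.
\end{lemma}

\section{Proofs for the Sensitivity Regime}\label{app:sens}

\subsection{One-sided integration by parts}

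Recall $\zeta$ and $F$ from \eqref{eq:F}. Let $(x''_e)$ be a copy of $(x_e)$, independent of everything else, and put $d_e=x_e''-x_e$. Each $d_e$ is symmetric, with $\E d_e^2=2$.

\begin{lemma}\label{lem:ibp}
Fix $e=(i,\alpha)$. Let $h$ be a bounded random variable such that $(h,(x_{e'})_{e'\ne e})$ is independent of $(x_e,x_e'')$. Then
\[
\E[h\,x_eF(X)]\ge p^{1/6}\,\E\,\frac{(hd_e)_+\,d_e\,u(i)v(\alpha)}{1+\zeta^2}-p^{1/3}\,\E\big[|h|\,|d_e|^3u(i)^2v(\alpha)^2\big].
\]
\end{lemma}

\begin{proof}
Let $\tilde X$ be $X$ with $x_e$ replaced by $x_e''$, and let $\Delta=F(\tilde X)-F(X)$. Exchanging $x_e$ and $x_e''$ preserves the joint law, fixes $h$, swaps $X$ with $\tilde X$, and reverses the signs of $d_e$ and $\Delta$. Therefore
\[
\E[|hd_e|\Delta]=0,\qquad \E[hd_e\Delta]=-2\,\E[hd_eF(X)]=2\,\E[hx_eF(X)],
\]
where the last step uses $\E x_e''=0$. Averaging the two identities gives
\begin{equation}\label{eq:swap}
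\E[hx_eF(X)]=\E[(hd_e)_+\Delta].
\end{equation}
The weight $(hd_e)_+$ is nonnegative, so a lower bound on $\Delta$ suffices. We have
\[
\|\tilde X\|\ge\ip u{\tilde Xv}=\sigma+p^{-1/2}d_eu(i)v(\alpha).
\]
Put $y=p^{1/6}d_eu(i)v(\alpha)$. Since $\arctan$ is increasing and $|\arctan''|\le1$,
\[
\Delta\ge\arctan(\zeta+y)-\arctan\zeta\ge\frac y{1+\zeta^2}-y^2 .
\]
Substituting this into \eqref{eq:swap} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sens}}

\paragraph{Step 1: independent positions.}
Let $t=k^{1/2}n^{-7/6}$. Since $n^{5/3}\ll k\le np$,
\[
t\to0,\qquad n^{1/3}t\to\infty,\qquad tnp/k\to0 .
\]
Let $S$ contain each position with probability $t$, independently of the other positions and of the matrices. Let $\hat\sigma,\hu,\hv$ be the top singular value and vectors of $X^S$. Given its size, $S$ is uniform, so Lemma \ref{lem:mono} and Markov's inequality give
\[
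\E\ip v\hv^2=\E a_{|S|}\ge a_k\,\P(|S|\le k)\ge a_k(1-tnp/k).
\]
As $\E|\ip v{v^{[k]}}|\le\sqrt{a_k}$, it remains to show that $\E\ip v\hv^2\to0$.

\paragraph{Step 2: the linear form.}
The matrix $X^S$ has the law of $X$ whatever the value of $S$, so it is independent of $S$. By Lemma \ref{lem:local}, the event $\mathcal E=\{\|\hu\|_\infty\|\hv\|_\infty\le n^{-5/6}\}$ has probability $1-o(1)$. Set
\[
h_e=\one_{\mathcal E}\,\one_{e\in S}\,\hu(i)\hv(\alpha),\qquad L=\sum_eh_ex_e .
\]
Given $(S,X^S)$, the variables $(x_e)_{e\in S}$ are independent with their original laws. Hence $\E L^2=\sum_e\E h_e^2\le t$, and $|F|\le2$ gives $\E[LF(X)]\le2\sqrt t$.

Each $h_e$ is a function of $S$, $X'$ and $(x_{e'})_{e'\ne e}$, because it vanishes unless $x_e$ has been discarded. So Lemma \ref{lem:ibp} applies to it. We sum over $e$, using $|h_e|\le n^{-5/6}$ and $\sum_eu(i)^2v(\alpha)^2=1$, and obtain
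\begin{equation}\label{eq:T}
2\sqrt t\ge p^{1/6}\,\E\frac T{1+\zeta^2}-Cn^{-1/2}\,\E\max_e|d_e|^3,\qquad T:=\sum_e(h_ed_e)_+\,d_e\,u(i)v(\alpha).
\end{equation}
Since $\E\max_e|d_e|^3\le(\sum_e\E|d_e|^{36})^{1/12}\le Cn^{1/6}$, the error term is $O(n^{-1/3})=o(t)$.

\paragraph{Step 3: evaluating $T$.}
Define $n\times p$ matrices $A$ and $B$ by
\[
A_e=\tfrac12\one_{e\in S}\,d_e^2-t,\qquad B_e=\tfrac12\one_{e\in S}\,d_e|d_e| .
\]
Each has independent centered entries with bounded fourth moments, so $\E\|A\|+\E\|B\|\le C\sqrt n$ by Lemma \ref{lem:norm}. From $(hd)_+d=\frac12hd^2+\frac12|h|\,d|d|$ we get, on $\mathcal E$,
\[
T=t\ip u\hu\ip v\hv+\sum_{i,\alpha}u(i)\hu(i)\,A_{i\alpha}\,v(\alpha)\hv(\alpha)+\sum_{i,\alpha}u(i)|\hu(i)|\,B_{i\alpha}\,v(\alpha)|\hv(\alpha)| .
\]
The two sums are bilinear forms in vectors of Euclidean norms at most $\|\hu\|_\infty$ and $\|\hv\|_\infty$. Their total is thus at most $n^{-5/6}(\|A\|+\|B\|)$ in absolute value. This bound is deterministic, so the dependence between the vectors and the matrices plays no role. Outside $\mathcal E$ we have $T=0$. Consequently
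\[
\E\big|T-t\ip u\hu\ip v\hv\big|\le Cn^{-1/3}+t\,\P(\mathcal E^c)=o(t).
\]
Inserting this in \eqref{eq:T} and dividing by $p^{1/6}t$ yields
\begin{equation}\label{eq:product}
\E\,\frac{\ip u\hu\ip v\hv}{1+\zeta^2}\le\frac2{\sqrt{p^{1/3}t}}+o(1)=o(1).
\end{equation}

\paragraph{Step 4: the two overlaps agree.}
The singular vector equations give
\[
\sigma\ip u\hu-\hat\sigma\ip v\hv=\ip\hu{(X-X^S)v}.
\]
Since $|\sigma-\hat\sigma|\le\|X-X^S\|$, it follows that $\sigma|\ip u\hu-\ip v\hv|\le2\|X-X^S\|$. The entries of $\sqrt p\,(X-X^S)$ are independent and centered, with fourth moments at most $Ct$. So $\E\|X-X^S\|\le Ct^{1/4}\to0$ by Lemma \ref{lem:norm}. As $\P(\sigma\ge1)\to1$ and the overlaps are bounded, $\E|\ip u\hu-\ip v\hv|\to0$. Thus \eqref{eq:product} implies $\E[\ip v\hv^2/(1+\zeta^2)]\to0$. For every $K>0$,
\[
\E\ip v\hv^2\le(1+K^2)\,\E\frac{\ip v\hv^2}{1+\zeta^2}+\P(|\zeta|>K).
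\]
Let $n\to\infty$ and then $K\to\infty$. Tightness of $\zeta$ gives $\E\ip v\hv^2\to0$. \qed

\section{Proofs for the Stability Regime}\label{app:stab}

Decreasing $\epsilon_0$ enlarges the range of $k$, so we assume $0<\epsilon_0<1$. Fix $\delta\in(0,1/2)$ and put $z=\lambda_++n^{-2/3+\delta}$. Define
\[
R=R(X)=\begin{cases}(z-X^\top X)^{-1}&\text{if }\lambda_1\le z-1/n,\\0&\text{otherwise.}\end{cases}
\]
The cutoff ensures that $\|R\|\le n$ surely. By Lemma \ref{lem:local}, the first case occurs with overwhelming probability. The resolvent identities below are used on this event for each matrix involved.

\subsection{Entries of the resolvent}

\begin{lemma}\label{lem:entries}
We have $R_{\alpha\beta}\prec\one_{\alpha=\beta}+n^{-1/3}$, $\ \|R_{\cdot\beta}\|_2\prec n^{1/6}$, and $(XR)_{i\beta}\prec n^{-1/3}$.
\end{lemma}

\begin{proof}
The first bound is Lemma \ref{lem:local}, and summing its square over $\alpha$ gives the second. For the third, let $y^\top$ be row $i$ of $X$, and let $Q=(z-X^\top X+yy^\top)^{-1}$ be the resolvent with that row deleted. The identities $R=Q+Ryy^\top Q$ and $I+XRX^\top=z(z-XX^\top)^{-1}$ give
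\[
(XR)_{i\beta}=(1+y^\top Ry)\,\ip y{Q_{\cdot\beta}}=z\big((z-XX^\top)^{-1}\big)_{ii}\,\ip y{Q_{\cdot\beta}} .
\]
Apply Lemma \ref{lem:local}, with $\delta/2$ in place of $\delta$, to $\sqrt{p/n}\,X^\top$ and to $X$ with row $i$ deleted. It shows that $((z-XX^\top)^{-1})_{ii}\prec1$ and $\|Q_{\cdot\beta}\|_2\prec n^{1/6}$. Since $y$ is independent of $Q$, using \eqref{eq:burk} conditionally on $Q$ gives $\ip y{Q_{\cdot\beta}}\prec n^{-1/2}\|Q_{\cdot\beta}\|_2\prec n^{-1/3}$.
\end{proof}

\subsection{Stability of the resolvent}

\begin{lemma}\label{lem:res}
Uniformly in $\beta,\gamma\in[p]$ and $k\le n^{5/3-\epsilon_0}$, we have $(R-R^{[k]})_{\beta\gamma}\prec n^{-1/3-\epsilon_0/2}$.
\end{lemma}

\begin{proof}
Let $m=\lceil n^{1-\epsilon_0}\rceil$. A given column contains $m$ or more positions of $S_k$ with probability at most
\[
\binom nm\Big(\frac k{np}\Big)^m\le\Big(\frac{3k}{pm}\Big)^m\le(Cn^{-1/3})^m .
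\]
We may therefore condition on $S_k=S$, where $S$ has at most $m$ positions in every column.

Fix $e=(i,\alpha)$, and write $\tilde X=X^{\{e\}}$ and $\tilde R=R(\tilde X)$. The resolvent identity reads $R-\tilde R=R[X^\top(X-\tilde X)+(X-\tilde X)^\top\tilde X]\tilde R$. Since $\tilde X$ has the law of $X$, Lemma \ref{lem:entries} applies to both matrices. Together with $X_e-X_e'\prec n^{-1/2}$, it gives
\[
(R-\tilde R)_{\beta\gamma}=(X_e-X_e')\big[(XR)_{i\beta}\tilde R_{\alpha\gamma}+R_{\beta\alpha}(\tilde X\tilde R)_{i\gamma}\big]\prec n^{-7/6}+n^{-5/6}\one_{\alpha\in\{\beta,\gamma\}} .
\]
The left side is surely bounded by $2n$, so this estimate also holds in every $L^q$, up to a factor $n^\eps$. At most $2m$ positions of $S$ have $\alpha\in\{\beta,\gamma\}$. By Lemma \ref{lem:ES}, for all $q\ge2$ and $\eps>0$,
\[
\|R_{\beta\gamma}(X)-R_{\beta\gamma}(X^S)\|_{L^q}^2\le C_{q,\eps}\,n^\eps\big(kn^{-7/3}+mn^{-5/3}\big)\le 3C_{q,\eps}\,n^{-2/3-\epsilon_0+\eps}.
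\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

The last ingredient is deterministic.

\begin{lemma}\label{lem:pert}
Let $M,M'$ be positive semidefinite $p\times p$ matrices with unit top eigenvectors $w,w'$, signed so that $\ip w{w'}\ge0$. Suppose that the two largest eigenvalues of $M$ differ by $g>0$. Put $\rho=p\max_{\alpha,\beta}|M_{\alpha\beta}-M'_{\alpha\beta}|$ and $r=\max_\beta\|M_{\cdot\beta}\|_2$. Then
\[
\|w-w'\|_\infty\le\frac\rho g\Big(\frac{4r}g+2\|w'\|_\infty\Big).
\]
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be the top eigenvalues and $D=M-M'$. Then $|\mu-\mu'|\le\|D\|\le\rho$. Using first the gap of $M$ and then $\ip w{M'w}\le\ip{w'}{M'w'}$, we find
\[
\tfrac g2\|w-w'\|_2^2\le g\big(1-\ip w{w'}^2\big)\le\ip w{Mw}-\ip{w'}{Mw'}\le\ip{w-w'}{D(w+w')}\le2\rho\|w-w'\|_2 .
\]
Thus $\|w-w'\|_2\le4\rho/g$. Next, the eigenvector equations give
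\[
\mu(w-w')=M(w-w')+Dw'+(\mu'-\mu)w' .
\]
In $\ell_\infty$, the first term is at most $4r\rho/g$, and each of the other two is at most $\rho\|w'\|_\infty$. Divide by $\mu\ge g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We apply Lemma \ref{lem:pert} to $M=R$ and $M'=R^{[k]}$. By Lemmas \ref{lem:local}, \ref{lem:entries} and \ref{lem:res} and a union bound, with overwhelming probability the following hold for all $k\le n^{5/3-\epsilon_0}$ at once:
\[
\max(\lambda_1,\lambda_1^{[k]})\le z-1/n,\qquad\|v^{[k]}\|_\infty\le n^{-1/2+\delta},\qquad r\le n^{1/6+\delta},\qquad\rho\le n^{2/3-\epsilon_0/2+\delta}.
\]
The first of these makes $R$ and $R^{[k]}$ positive definite, with top eigenvectors $v$ and $v^{[k]}$. Intersect with the event in \eqref{eq:gap}, which does not involve $k$. Then
\[
g=\frac{\lambda_1-\lambda_2}{(z-\lambda_1)(z-\lambda_2)}\ge\frac14\,n^{2/3-3\delta}.
\]
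Hence $\rho/g\le4n^{-\epsilon_0/2+4\delta}$ and $r/g\le4n^{-1/2+4\delta}$. So, with probability $1-o(1)$,
\[
\max_{1\le k\le n^{5/3-\epsilon_0}}\ \min_{s=\pm1}\sqrt n\,\|v-sv^{[k]}\|_\infty\le Cn^{-\epsilon_0/2+8\delta}.
\]
Since $\delta$ can be arbitrarily small, this proves \eqref{eq:stab} with the stated rate. Finally, $\|v-sv^{[k]}\|_2\le\min(2,\sqrt p\,\|v-sv^{[k]}\|_\infty)$, so the $\ell_2$ statement follows by bounded convergence.
\end{proof}

\end{document}
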